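# The Exact Range of the Minimax Redundancy Formula for Markov Sources over Sufficiently Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst case minimax redundancy of Markov sources of order $r$ on $m$ symbols is within one bit of $\log_2 D_n$, where $D_n$ is the Shtarkov sum. Jacquet and Szpankowski showed that $D_n\sim A_m^r(n/2\pi)^{m^r(m-1)/2}$ for fixed $m$ and $r$, with an explicit constant $A_m^r$. We determine how far this formula extends for every alphabet size above an absolute constant $m_0$. For all $m\ge m_0$, all $r\ge1$, and all $n$ above an absolute multiple of $m^{r+1}$, the formula underestimates $\ln D_n$ by an amount of exact order $\sqrt{m^{3(r+1)}/n}$, with absolute constants. In this range it is therefore asymptotically correct if and only if $m^{r+1}=o(n^{1/3})$, and no other choice of $A_m^r$ removes the error. The proof cuts a Markov type into small tables with fixed margins. Its main step is a monotonicity theorem for singular integrals over such tables, obtained from an optimal transport flow and random spanning trees. We do not compute $m_0$, and the binary alphabet is not covered.

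**Index terms:** Minimax redundancy, Markov sources of growing order, Markov types, transportation polytopes, spanning trees.

## 1 Introduction

A precise redundancy formula is meant to predict the performance of codes at finite lengths. For Markov sources the number of parameters is exponential in the order, so even a long string may be short relative to the model. One should therefore know the lengths at which such a formula is accurate.

We begin with the definitions. Let $\mathcal A=\{0,\dots,m-1\}$, and let $\mathcal M_r$ be the class of Markov sources of order $r$ over $\mathcal A$, with an arbitrary distribution of the first $r$ symbols. The worst case minimax redundancy is
$$R_n^*=\min_{C_n}\sup_{P\in\mathcal M_r}\max_{x_1^n}\bigl[\,|C_n(x_1^n)|+\log_2P(x_1^n)\bigr],$$
where $C_n$ ranges over uniquely decipherable binary codes. By Shtarkov's bound [13],
$$0\le R_n^*-\log_2D_n\le1,\qquad D_n=\sum_{x_1^n}\sup_{P\in\mathcal M_r}P(x_1^n).\tag{1}$$

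Put $M=m^{r+1}$ and $d=m^r(m-1)$. Jacquet and Szpankowski [7] found a constant $A_m^r$, recalled in (5) below, for which
$$\Delta_n=\ln D_n-\frac d2\ln\frac n{2\pi}-\ln A_m^r$$
tends to zero when $m$ and $r$ are fixed. We prove that there are absolute constants $m_0,c,C>0$ such that
$$c\sqrt{M^3/n}\le\Delta_n\le C\sqrt{M^3/n}\qquad(m\ge m_0,\ r\ge1,\ n\ge CM).$$
For a fixed alphabet of size at least $m_0$, the formula thus breaks down at order $r=\frac13\log_mn+O(1)$. The lower bound also shows that the relative error $O(1/n)$ stated in Theorems 2 and 3 of [7] is too small.

The difficulty comes from rarely visited states. The counts in a Markov type are tied together by flow conservation, and the class contains chains that mix arbitrarily slowly. We have to control these effects without losing any factor that depends on $r$.

For a fixed model, Rissanen [11] expressed the constant term through the Fisher information, and Takeuchi, Kawabata and Barron [16] studied the Jeffreys mixtures that attain it for Markov sources. Roos [12] estimated minimax regret by simulation. For memoryless sources, Szpankowski [14] derived a full expansion, and Szpankowski and Weinberger [15] treated growing alphabets. For Markov chains with many states, Tatwawadi, Jiao and Weissman [17] determined the order of the average redundancy. Han, Jana and Wu [6] extended such bounds to each fixed order. These Markov bounds are accurate to a constant factor, so they do not determine $\Delta_n$. We know of no earlier matching bounds on $\Delta_n$ that are uniform in the order.

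Section 2 states the results, first for tables and then for redundancy. Section 3 contains the proofs.

## 2 Main Results

### 2.1 The Memoryless Case

For $r=0$, the expansion of [14] gives
$$\Delta_n=\frac{\sqrt2\,m\,\Gamma(m/2)}{3\,\Gamma((m-1)/2)}\,\frac1{\sqrt n}+O_m(1/n),$$
and the coefficient is asymptotic to $m^{3/2}/3$. This term comes from small counts. The Shtarkov sum gives a count $k$ the weight
$$\psi(k)=\sqrt{2\pi}\,\frac{k^ke^{-k}}{k!},$$
whereas the limiting integral uses the density $y^{-1/2}$. Stirling's bounds give
$$\psi(0)=\sqrt{2\pi},\qquad k^{-1/2}e^{-1/(12k)}\le\psi(k)\le k^{-1/2}\quad(k\ge1).\tag{2}$$
The surplus at zero will also produce our lower bound for Markov sources.

### 2.2 Markov Types and Tables with Fixed Margins

A string of length $n$ is a walk of length $N=n-r$ in the de Bruijn graph. The states are the words $w\in\mathcal A^r$. Each edge $e\in\mathcal A^{r+1}$ leads from its prefix $w(e)$ to its suffix. The type of the string is its vector $k=(k_e)$ of edge counts. For any vector $y$ on the edges, $y_w$ denotes its sum over the edges leaving $w$.

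For each $z\in\mathcal A^{r-1}$, the counts $(k_{izj})_{i,j\in\mathcal A}$ form an $m\times m$ array. Row $i$ lists all edges leaving $iz$, and column $j$ lists all edges entering $zj$. Flow conservation therefore involves only row and column sums. This leads us to study tables in which those sums are fixed.

Consider a $g\times g'$ table. We call its rows and columns *lines*, and regard its entries as the edges of $K_{g,g'}$. A *margin vector* $\rho=(\rho_i)$ assigns a positive number to each line, with the same total $T$ for rows and for columns. We write $L=\min_i\rho_i$. Given exponents $\alpha_e$, let
$$\zeta(\rho)=\int\prod_ey_e^{\alpha_e-1}\,dy,\tag{3}$$
where the integral is over positive tables with margins $\rho$. Here $dy$ is Lebesgue measure in the entries outside a spanning tree. Different trees give unimodularly equivalent coordinates. We write $\mathbf P$ and $\mathbf E$ for the probability and expectation obtained by normalizing (3).

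When all $\alpha_e\in\{\frac12,\frac32\}$, put $\psi_e(k)=\psi(k)$ if $\alpha_e=\frac12$ and $\psi_e(k)=k\psi(k)$ otherwise. The discrete counterpart of (3) is
$$\hat\zeta(\kappa)=\sum_k\prod_e\psi_e(k_e),$$
summed over nonnegative integer tables with margins $\kappa$.

**Theorem 1** *There is an absolute constant $g_0\ge6$ such that the following hold for $g\times g$ tables with $g\ge g_0$ and $\alpha_e\in\{\frac12,\frac32\}$.*

(i) *For every margin vector $\rho$ and every $t\ge0$,*
$$\zeta(\rho+t\mathbf 1)\ge\zeta(\rho)\prod_i\Bigl(1+\frac t{\rho_i}\Bigr)^2.$$

(ii) *Suppose that each row has at most one exponent $\frac32$. There is a constant $C_g$, depending only on $g$, such that if $L\ge C_g$ and $\kappa$ is an integer margin vector with $\|\kappa-\rho\|_\infty\le4g$, then*
$$\hat\zeta(\kappa)\ge\zeta(\rho)\exp\Bigl(\frac1{16\sqrt T}-\frac{C_g}L\Bigr).\tag{4}$$

**Remark.** If all exponents were at least one, monotonicity of $\zeta$ would follow by adding a constant to each entry. For the exponent $\frac12$ this translation decreases the integrand, by an arbitrarily large factor near the boundary.

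### 2.3 Minimax Redundancy for Growing Order

A *circulation* is a real vector on the de Bruijn edges whose inflow equals its outflow at each state. Let $\mathcal K(x)$ be the set of positive circulations with total $x$. It has dimension $d$. Let $\Lambda$ be the lattice of integer circulations with total zero. We normalize Lebesgue measure on $\mathcal K(x)$ so that a fundamental domain of $\Lambda$ has volume one. With this normalization, which is left implicit in [7],
$$A_m^r=m^r\int_{\mathcal K(1)}\Bigl(\sum_w\det\nolimits_{ww}(\mathbf I-y^*)\Bigr)\frac{\prod_w\sqrt{y_w}}{\prod_e\sqrt{y_e}}\,dy.\tag{5}$$
Here $y^*$ is the transition matrix with entries $y_e/y_{w(e)}$, and $\det_{ww}$ is the minor that omits row and column $w$.

**Theorem 2** *There are absolute constants $m_0,c,C>0$ such that, for all $m\ge m_0$, $r\ge1$ and $n\ge Cm^{r+1}$,*
$$c\sqrt{\frac{m^{3(r+1)}}n}\le\ln D_n-\frac d2\ln\frac n{2\pi}-\ln A_m^r\le C\sqrt{\frac{m^{3(r+1)}}n}.$$

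**Corollary 1** *Let $m\ge m_0$ and $r\ge1$ depend arbitrarily on $n$, subject to $n\ge Cm^{r+1}$.*

(i) *$D_n\sim A_m^r(n/2\pi)^{d/2}$ if and only if $m^{r+1}=o(n^{1/3})$.*

(ii) *$R_n^*=\frac d2\log_2\frac n{2\pi}+\log_2A_m^r+O(1)$ if and only if $m^{r+1}=O(n^{1/3})$.*

(iii) *There is an absolute integer $K$ with the following property. For given $m$ and $r$, whatever positive number replaces $A_m^r$, the error in the logarithm of the Shtarkov sum is at least $\frac c4\sqrt{M^3/n}$ at one of the lengths $n$ and $Kn$.*

Parts (i) and (ii) follow from Theorem 2 and (1). For (iii), take $K\ge(2C/c)^2$. Then $\Delta_n-\Delta_{Kn}\ge\frac c2\sqrt{M^3/n}$, and this difference does not involve $A_m^r$.

The restriction $m\ge m_0$ comes from Theorem 1(i). We leave open whether Theorem 2 holds for every $m\ge2$.

## 3 Analysis and Proofs

### 3.1 Two Lemmas on Small Entries

For a spanning tree $\sigma$ of a table, put $\mu_\sigma(y)=\min_{e\in\sigma}y_e$, and let $\mu=\max_\sigma\mu_\sigma$.

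**Lemma 1** *Let $g,g'\ge6$ and $\frac12\le\alpha_e\le\frac72$. Then $0<\zeta(\rho)<\infty$. For every entry $e$ and every $\varepsilon>0$,*
$$\mathbf P(y_e\le\varepsilon L)\le C\sqrt\varepsilon,\qquad\mathbf E[1/\mu]\le C/L,$$
*where $C$ depends only on $g$ and $g'$.*

**Proof.** By scaling we may take $L=1$. Put $q=gg'$ and $\theta_j=q^{-1}(8q)^{-j}$ for $0\le j\le q$. One of the $q+1$ intervals $[\theta_j/(8q),\theta_j)$ contains no entry. Hence the tables are covered by a bounded number of events
$$\Omega=\{y_e<\theta/(8q)\text{ for }e\in B,\quad y_e\ge\theta\text{ for }e\notin B\},$$
where $\theta$ is one of the $\theta_j$ and $B$ is a set of entries. Fix a nonempty such event.

Let $F$ be a maximal forest in the complement of $B$. Each line has an entry of size at least $1/q$, so every component of $F$ contains a row and a column. Direct the entries of $B$ from rows to columns, and contract the components of $F$. The resulting multigraph $Q$ has an arc from every vertex to every other vertex.

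Fix the entries outside $B\cup F$. Then $(y_e)_{e\in B}$ lies in a translate $\mathcal H$ of the circulation space of $Q$, and determines the entries of $F$. The measure on $\mathcal H$ is Lebesgue measure in the coordinates outside any spanning tree of $Q$.

Suppose one side of a cut of $Q$ contains $a$ rows and $b$ columns. Then $1\le a<g$ and $1\le b<g'$, so the cut has
$$a(g'-b)+(g-a)b\ge g+g'-2\ge10$$
edges. By the theorem of Nash-Williams and Tutte [2], a $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. We can therefore choose four disjoint spanning trees $\sigma_1,\dots,\sigma_4$ of $Q$ that avoid any one prescribed entry. If $Q$ has one vertex, these trees are empty.

Put $p_e=\frac43$ on these trees and $p_e=1$ elsewhere in $B$. For nonnegative functions $\varphi_e$, Hölder's inequality gives (cf. Finner [5])
$$\int_{\mathcal H}\prod_{e\in B}\varphi_e(y_e)=\int_{\mathcal H}\prod_{j=1}^4\Bigl(\prod_{e\in B\setminus\sigma_j}\varphi_e(y_e)^{p_e}\Bigr)^{1/4}\le\prod_{e\in B}\|\varphi_e\|_{p_e}.\tag{6}$$
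We use $\varphi_e(s)=s^{-1/2}\mathbf 1\{0<s\le\varepsilon_e\}$ with $\varepsilon_e\le1$. Its norms satisfy $\|\varphi_e\|_1=2\varepsilon_e^{1/2}$ and $\|\varphi_e\|_{4/3}\le3\varepsilon_e^{1/4}$. The factors outside $B$ are bounded on $\Omega$, so (6) shows that $\zeta$ is finite. Positivity is clear.

We next bound the conditional normalization from below. Suppose the fixed entries are those of some $y^0\in\Omega$, and consider the box $\mathcal H\cap(0,\theta/(2q))^B$. In this box each entry of $F$ differs from its value at $y^0$ by at most $\theta/2$. The conditional density there is thus within constant factors of a multiple of $\prod_{e\in B}y_e^{\alpha_e-1}$.

Every arc of $Q$ lies on a directed cycle of length at most two. Summing one such cycle for each arc gives a circulation with values in $[1,q]$. Add $\theta/(8q^2)$ times this circulation to $y^0$. All coordinates in $B$ then lie in $[\theta/(8q^2),\theta/(4q)]$, so a neighborhood of fixed size lies in the box. The integral of $\prod_By_e^{\alpha_e-1}$ over the box is therefore bounded below by a positive constant. Consequently
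$$\mathbf P(\Omega,\ y_e\le\varepsilon_e\text{ for all }e\in B)\le C\prod_{e\in B}\|\varphi_e\|_{p_e}.\tag{7}$$

It suffices to consider $\varepsilon<\theta_q$, in which case every entry of size at most $\varepsilon$ belongs to $B$. The first assertion follows from (7) with trees that avoid $e$. If $\mu\le\varepsilon$, then the entries exceeding $\varepsilon$ do not connect $K_{g,g'}$, so at least six entries are at most $\varepsilon$. Now (7) gives $\mathbf P(\mu\le\varepsilon)\le C\varepsilon^{3/2}$, which implies the second assertion. ∎

We also need an estimate that is uniform in the size of the table.

**Lemma 2** *For a $g\times g$ table with $g\ge6$ and $\alpha_e\in\{\frac12,\frac32\}$, every entry satisfies*
$$\mathbf P(y_e\le Lg^{-3/2})\le C_0\,g^{-1/8},$$
*where $C_0$ is absolute.*

**Proof.** Fix six rows and six columns, including those of $e$. Given the table, let each of these twelve lines independently select one of its entries, with probability proportional to its value. Put $\varepsilon=g^{-1/4}$. With probability at least $1-12\varepsilon$, all selected entries are at least $\varepsilon L/g$.

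Take the smallest subtable that contains the selected entries. It contains $e$, its sides lie between 6 and 12, and each of its lines contains a selected entry. Condition on the selected positions and on all entries outside the subtable. Each selection raises one exponent by one, and an entry is selected at most twice. So the conditional law has the form (3), with exponents at most $\frac72$.

If $L'$ is the least margin of the subtable, Lemma 1 gives $\mathbf P(y_e\le\varepsilon L')\le C\sqrt\varepsilon$ with $C$ absolute. Since $L'$ is at least the smallest selected entry,
$$\mathbf P(y_e\le\varepsilon^2L/g)\le12\varepsilon+C\sqrt\varepsilon.\qquad∎$$

### 3.2 Shifting and Rounding Tables

#### 3.2.1 Proof of Theorem 1(i)

We construct a flow that raises all margins at unit speed, and show that it expands the weighted volume on average. Assume $g\ge48$, and put $\Sigma=\sum_i1/\rho_i$, summed over all lines.

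**The flow.** For a positive table $y$, let $X(y)$ minimize $\sum_eX_e^2/(2y_e)$ over doubly stochastic matrices. This is a quadratic transport problem of the kind studied in [1, 4]. Its optimality conditions give potentials $u_i,v_j$ such that
$$X_{ij}=y_{ij}V_{ij},\qquad V_{ij}=(u_i-v_j)_+.$$
By strong convexity, $X$ is locally Lipschitz in $y$. Its support is connected, because a row of largest potential is joined to every column. On its support, $X$ is the electrical current for conductances $y_e$, with a unit source at each row and a unit sink at each column.

Let $\mathcal R$ denote effective resistance in this network. Put $\ell_{ij}=y_{ij}\mathcal R(i,j)$ on the support and $\ell_{ij}=0$ elsewhere. By Kirchhoff's theorem [9, Chapter 4], $\ell_e$ is the probability that $e$ belongs to a random spanning tree, chosen with probability proportional to the product of its conductances.

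Differentiating the network equations on a fixed graph gives $\partial X_e/\partial y_e=(1-\ell_e)V_e$. The divergence of $X$ relative to the weight in (3) is therefore
$$\Xi(y)=\sum_e\Bigl(\frac{\partial X_e}{\partial y_e}+(\alpha_e-1)\frac{X_e}{y_e}\Bigr)=\sum_e(\alpha_e-\ell_e)V_e.\tag{8}$$

Changes of support cause no difficulty. At every point, the Lipschitz field $X$ equals one of finitely many smooth electrical fields. On any affine subspace their derivatives along that subspace agree almost everywhere where the fields agree. These derivatives take values in the tables with zero margins. Thus (8) is also the divergence along the polytopes with margins $\rho+t\mathbf 1$, for almost every time and point.

The flow $\Phi_t$ of $\dot y=X(y)$ exists for all $t\ge0$, since $0\le X_e\le1$. It maps tables with margins $\rho$ injectively to tables with margins $\rho+t\mathbf 1$. Liouville's formula gives
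$$\zeta(\rho+t\mathbf 1)\ge\zeta(\rho)\,\mathbf E\exp\int_0^t\Xi(\Phi_sy)\,ds.\tag{9}$$

**Levels of the potential.** For a real number $x$ different from all potentials, consider the rectangle of entries with $v_j<x<u_i$. Let it have $a=a(x)$ rows and $b=b(x)$ columns. Let $\lambda(x)$ and $Y(x)$ be the sums of $\ell_e$ and of $y_e$ over the rectangle. Below we consider only levels with $ab>0$. From (8),
$$\Xi\ge\int\Bigl(\frac{ab}2-\lambda\Bigr)dx.\tag{10}$$

We have
$$a+b\ge g+1,\qquad\lambda\le a+b-1.\tag{11}$$
Indeed, the $g-a$ rows below $x$ send all their current to the $b$ columns below $x$, and these columns also receive positive current through the rectangle. The second inequality holds because a tree meets the rectangle in a forest.

Next, $\sum_iu_i-\sum_jv_j=\sum_eX_e^2/y_e$. By the Cauchy–Schwarz inequality, the sum of $X_e^2/y_e$ along line $i$ is at least $1/\rho_i$. Hence
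$$\int ab\,dx=\sum_eV_e\ge\sum_{i,j}(u_i-v_j)\ge\frac g2\,\Sigma.\tag{12}$$

If $a,b\ge3$, then (11) gives
$$\lambda\le\Bigl(\frac13+\frac2g\Bigr)ab\le\frac38\,ab.\tag{13}$$
It remains to treat the levels with $a\le2$. Those with $b\le2$ are symmetric. All rectangles with $a\le2$ lie in the same two rows, whose total current is 2. Therefore
$$\int_{a\le2}Y\,dx\le2.\tag{14}$$

**A bound for every table.** Suppose $a\le2$ and $b=g$. The integrand in (10) is at least $-g/2$. These levels lie between $\max v_j$ and $\max u_i$. This interval has length at most $1/L$, because the row of largest potential sends only one unit.

By (11), the only other possibility is $a=2$ and $b=g-1$. Call the two rows 1 and 2, and let $j$ be the omitted column. Only rows 1 and 2 can feed $j$. Neither can supply a whole unit, so both entries $1j$ and $2j$ are in the support.

Since $\mathcal R(i,j)\ge1/\rho_i$, we have $\ell_{ij}\ge y_{ij}/\rho_i$ for $i=1,2$. A tree has at most $g+1$ entries in two rows, so
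$$\lambda\le g+1-\frac{y_{1j}}{\rho_1}-\frac{y_{2j}}{\rho_2}\le g-1+\frac YL.$$
Here the integrand in (10) is at least $-Y/L$. Using (13), (14) and symmetry, we obtain
$$\Xi\ge-\frac{g+4}L\ge-2g\Sigma\qquad\text{for every table.}\tag{15}$$

**A bound for most tables.** Call an entry *small* if it is at most $\theta=Lg^{-3/2}$. Call a table *good* if it has at most $g^2/192$ small entries. Good tables form an open set, also when the margins vary. By Lemma 2 and Markov's inequality, a table is good with probability $1-O(g^{-1/8})$, uniformly in $\rho$ and $\alpha$.

Fix a good table and put $\nu=\lceil g/8\rceil$. The $\nu$ columns of largest potential receive $\nu$ units, so at least $\nu$ rows feed them. Let $\mathcal I$ consist of $\nu$ such rows. Every row of $\mathcal I$ is joined in the support to all remaining columns.

From the remaining columns, discard those with more than $\nu/3$ small entries. There are at most $\nu$ of them. We are left with a set $\mathcal J$ that omits at most $2\nu$ columns. Any two columns of $\mathcal J$ are joined through $\mathcal I$ by at least $\nu/3$ disjoint paths of length two with no small entry. Their effective resistance is at most
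$$\mathcal R_0=\frac6{\nu\theta}\le\frac{48\sqrt g}L.$$

Consider a row $i$ of the rectangle at level $x$. Let $\mathcal J'$ be the set of columns of $\mathcal J$ in the rectangle, and put $Y_i=\sum_{j\in\mathcal J'}y_{ij}$. To send a unit from $i$ to $j\in\mathcal J'$, first send $y_{ij'}/Y_i$ to each $j'\in\mathcal J'$, and then route it electrically from $j'$ to $j$. The first stage has energy $1/Y_i$. By convexity, the second has energy at most $\mathcal R_0$.

Effective resistance is the least energy of a unit flow [9, Chapter 2], so $\mathcal R(i,j)\le2/Y_i+2\mathcal R_0$. It follows that
$$\sum_{j\in\mathcal J'}\ell_{ij}\le2+2\mathcal R_0Y_i.$$
The columns outside $\mathcal J$ contribute at most $2\nu$ per row. When $a\le2$ we have $b\ge g-1$, and thus
$$\lambda\le a(2\nu+2)+2\mathcal R_0Y\le\frac38\,ab+2\mathcal R_0Y.$$
Together with (10), (12)–(14) and symmetry, this gives, for large $g$,
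$$\Xi\ge\frac g{16}\Sigma-8\mathcal R_0\ge\frac g{20}\Sigma\qquad\text{for good tables.}\tag{16}$$

**Integration.** Put $h(t)=\ln\zeta(\rho+t\mathbf 1)$. Apply Jensen's inequality to (9) and let the time tend to zero. Fatou's lemma applies by (15), and a good table remains good for a short time. Doing this at each margin vector $\rho+t\mathbf 1$ shows that the lower right derivative of $h$ is at least
$$\Bigl(\frac g{20}-O(g^{7/8})\Bigr)\sum_i\frac1{\rho_i+t}\ge2\sum_i\frac1{\rho_i+t}$$
once $g\ge g_0$. By (9) and (15), $h$ becomes nondecreasing when a suitable linear function is added. Hence $h(t)-h(0)\ge\int_0^th'(s)\,ds$, which proves (i). ∎

#### 3.2.2 Proof of Theorem 1(ii)

Constants in this proof depend only on $g$. From (2),
$$\psi(0)\ge\frac54\int_0^1\frac{ds}{\sqrt s},\qquad\psi(k)\ge\int_k^{k+1}\frac{ds}{\sqrt s},\qquad k\psi(k)\ge\int_{k-1}^k\sqrt s\,ds\quad(k\ge1).\tag{17}$$
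For the last two inequalities, note that the integrals are at most $k^{-1/2}/(1+\frac1{5k})$ and $\sqrt{k-1/2}$, respectively.

Fix a spanning tree $\sigma$, and divide the coordinates outside $\sigma$ into unit cells. Round a coordinate down if its exponent is $\frac12$, and up otherwise. Complete the result along $\sigma$ to an integer table $k$ with margins $\kappa$. Distinct cells give distinct tables, and $\|k-y\|_\infty\le C_1$ throughout the cell.

We combine the trees by the weights $\chi_\sigma=\mu_\sigma/\sum_{\sigma'}\mu_{\sigma'}$, taken to be zero when the denominator vanishes. Let $C_2$ be large, and consider a cell containing a point with $\mu_\sigma>C_2$. The whole cell then consists of positive tables whose tree entries exceed one, and $k$ is nonnegative. By (2), every $y$ in the cell satisfies
$$\chi_\sigma(k)\prod_{e\in\sigma}\psi_e(k_e)\ge\Bigl(1-\frac{C_2}{\mu_\sigma(y)}\Bigr)_+\chi_\sigma(y)\prod_{e\in\sigma}y_e^{\alpha_e-1}.$$
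Indeed, each factor, including the numerator and denominator of $\chi_\sigma$, changes by a relative amount $O(1/\mu_\sigma)$.

Let $\mathcal Z$ be the event that some entry with exponent $\frac12$ is less than one. Apply (17) to the coordinates outside $\sigma$, and sum over cells and trees. Since $\sum_\sigma\chi_\sigma/\mu_\sigma=O(1/\mu)$, Lemma 1 gives
$$\frac{\hat\zeta(\kappa)}{\zeta(\rho)}\ge\mathbf E\Bigl[\bigl(1+\tfrac14\mathbf 1_{\mathcal Z}\bigr)\sum_\sigma\chi_\sigma\Bigl(1-\frac{C_2}{\mu_\sigma}\Bigr)_+\Bigr]\ge1+\frac14\mathbf P(\mathcal Z)-\frac{C_3}L.\tag{18}$$

Choose a $2\times2$ subtable with all exponents $\frac12$. This is possible because two rows exclude at most two columns. Given the other entries, its diagonal entries are $s,s+a$ and its other entries are $l-s,l-s+b$, where $a,b\ge0$ and $l\le T$ are fixed. The density of $s\in(0,l)$ is proportional to
$$\bigl[s(s+a)(l-s)(l-s+b)\bigr]^{-1/2}.$$

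On $(0,l/2)$ the factor $(s+a)^{-1/2}$ decreases, and the last two factors together vary by a factor of at most two. Given $s<l/2$, the probability of $s<1$ is therefore at least $\frac12\min(1,\sqrt{2/l})$. The other half of the interval is symmetric. Thus $\mathbf P(\mathcal Z)\ge1/(2\sqrt T)$ for $T\ge1$, and (18) implies (4) when $C_g$ is large enough. ∎

### 3.3 Proof of Theorem 2

From now on all constants are absolute. Put $\delta=\sqrt{M/N}$. We may assume that $\delta$ is smaller than any prescribed constant.

#### 3.3.1 Reduction to one spanning tree

Let $\tau$ be a spanning tree of the de Bruijn graph directed towards a root $w_1$, and let $w_0$ be any state. Let $\mathcal F$ be the set of nonnegative integer edge vectors with total $N$ and net outflow $\mathbf 1_{w_0}-\mathbf 1_{w_1}$. With the convention $0/0=1$, define
$$W(k)=\prod_{e\in\tau}\frac{k_e}{k_{w(e)}}\cdot\frac{\prod_e\psi(k_e)}{\prod_w\psi(k_w)},\qquad f(y)=\prod_{e\in\tau}\frac{y_e}{y_{w(e)}}\cdot\frac{\prod_w\sqrt{y_w}}{\prod_e\sqrt{y_e}}.$$
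Let $Z=\sum_{k\in\mathcal F}W(k)$, and let $Z^+$ be the part of this sum in which all $k_w>0$. Put $I(x)=\int_{\mathcal K(x)}f$. By homogeneity,
$$I(x)=I(1)\,x^{d/2}.\tag{19}$$

We use Whittle's exact count of Markov types [18], in its spanning tree form. The number of walks from $w_0$ to $w_1$ of type $k\in\mathcal F$ is
$$\frac{\prod_wk_w!}{\prod_ek_e!}\sum_{\tau'}\prod_{e\in\tau'}\frac{k_e}{k_{w(e)}},$$
where $\tau'$ ranges over the trees on $\{w:k_w>0\}\cup\{w_1\}$ directed towards $w_1$. Each such tree extends to a spanning tree, and the added edges contribute factors $0/0$. Distinct trees have distinct extensions.

The maximum likelihood of each walk is $\prod_e(k_e/k_{w(e)})^{k_e}$. Hence
$$\sum_{w_0,\tau}Z^+\le(2\pi)^{d/2}D_n\le\sum_{w_0,\tau}Z,\qquad\sum_{w_0,\tau}I(N)=A_m^rN^{d/2}.\tag{20}$$
The sums include all roots, and the last identity is the matrix-tree theorem applied to (5). We shall prove that, for every $w_0$ and $\tau$,
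$$I(N)\,e^{cM\delta}\le Z^+\le Z\le I(N)\,e^{CM\delta}.\tag{21}$$

We need a way of rounding circulations that preserves their total.

**Lemma 3** *Every real circulation with total zero is within distance 3 of $\Lambda$ in the maximum norm. There is also a vector $p$ with entries in $\{-1,0,1\}$, total zero, and net outflow $\mathbf 1_{w_0}-\mathbf 1_{w_1}$.*

**Proof.** For $1\le j\le r$, the periodic word $(0^{j-1}1)^\infty$ gives a closed walk with $j$ distinct edges. The rotation classes of words of length $r+1$ partition the edges into closed walks of length at most $r+1$. Taking whole classes and then at most one walk of the first kind, we obtain a circulation with entries in $\{0,1,2\}$ and any prescribed integer total between 0 and $M$.

By the integrality theorem for flows [10], every real circulation can be rounded to an integer circulation by taking the floor or the ceiling of each entry. This changes the total by at most $M$, and the preceding construction corrects it.

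For $p$, take a shortest path from $w_0$ to $w_1$. Its length is at most $r$. Subtract a closed walk with the same number of distinct edges. ∎

#### 3.3.2 Cutting a type into blocks

Fix pairwise coprime integers $g_1,g_2,g_3\ge g_0$. Every sufficiently large $m\times m$ square can be tiled by squares with these sides (cf. [8]). Indeed, a large $m$ is a nonnegative integer combination of each pair $g_i,g_j$, so we can tile a strip of width $m$ and height $g_ig_j$. A large $m$ is also a nonnegative integer combination of the three heights. This defines $m_0$.

Tile each array $(y_{izj})$ in this way, and call the tiles *blocks*. Let $\Pi y$ list the margins of all blocks. The index $i$ now runs over all lines of all blocks. Put $\gamma=\Pi\mathbf 1$, so that $\gamma_i$ is the side of the block containing line $i$.

The vector $\rho=\Pi y$ determines the inflows, the outflows and the total of $y$. In particular, $y_w$ is the sum of the margins of the block rows that make up the row of $w$. The corresponding $\gamma_i$ sum to $m$, so
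$$\frac m{y_w}\le\max_{i\text{ in the row of }w}\frac{\gamma_i}{\rho_i}.\tag{22}$$

Set $\alpha_e=\frac32$ for $e\in\tau$ and $\alpha_e=\frac12$ otherwise. Each row has at most one exponent $\frac32$, and
$$f(y)=U(\Pi y)\prod_ey_e^{\alpha_e-1},\qquad U=y_{w_1}\prod_wy_w^{-1/2}.$$

Let $\mathcal P(x)=\Pi\mathcal K(x)$, with measure normalized by the lattice $\Pi\Lambda$. The kernel of $\Pi$ in $\Lambda$ is the product, over the blocks, of the lattices of integer tables with zero margins. Fubini's theorem therefore gives
$$I(x)=\int_{\mathcal P(x)}G(\rho)\,d\rho,\qquad G=U\prod_{\text{blocks}}\zeta.\tag{23}$$
Given $\rho$, the blocks are independent and have the laws (3).

The all-ones vector is a circulation, so translation by $t\gamma$ maps $\mathcal P(x)$ into $\mathcal P(x+tM)$ for $t\ge0$. By (22), it multiplies $U$ by at least $\prod_i(1+t\gamma_i/\rho_i)^{-1/2}$. Applying Theorem 1(i) to every block, we obtain the key inequality
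$$G(\rho+t\gamma)\ge G(\rho)\prod_i\Bigl(1+\frac t{\rho_i}\Bigr).\tag{24}$$

#### 3.3.3 The lower bound

Let $t\ge8$ be a large constant, to be fixed shortly. For $\rho\in\mathcal P(N-tM)$, put $\rho'=\rho+t\gamma$.

By Lemma 3, $\Pi\Lambda$ has a measurable fundamental domain whose points have $i$th coordinate at most $3\gamma_i$ in absolute value. Use it to round $\rho'+\Pi p$ to a vector $\kappa(\rho)=\Pi(p+k')$, where $k'$ is an integer circulation with total $N$. Then $|\kappa_i-\rho'_i|\le4\gamma_i$, and each $\kappa$ comes from a set of $\rho$ of measure at most one.

Since $\rho'_i\ge8\gamma_i$, all $\kappa_i$ are positive. Every nonnegative integer vector $k$ with $\Pi k=\kappa$ therefore contributes to $Z^+$. By (2), it satisfies $W(k)\ge U(\kappa)\prod_e\psi_e(k_e)$. Thus
$$Z^+\ge\int_{\mathcal P(N-tM)}U(\kappa(\rho))\prod_{\text{blocks}}\hat\zeta(\kappa(\rho))\,d\rho.\tag{25}$$

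Passing from $\rho'$ to $\kappa$ changes each outflow by at most $4m$. By (22), $U(\kappa)\ge U(\rho')\exp(-C\sum_i1/\rho'_i)$. For large $t$, Theorem 1(ii) applies to every block. The integrand in (25) is then at least
$$G(\rho')\exp\Bigl(\frac1{16}\sum_{\text{blocks}}T^{-1/2}-C'\sum_i\frac1{\rho'_i}\Bigr),$$
where $T$ is the total of the block under $\rho'$, and $C'$ does not depend on $t$.

Now (24) and $\ln(1+t/\rho_i)\ge t/(\rho_i+t)\ge t/\rho'_i$ give
$$G(\rho')\ge G(\rho)\exp\Bigl(t\sum_i\frac1{\rho'_i}\Bigr).$$
We fix $t\ge C'$, so that this gain absorbs all rounding losses.

The number $q$ of blocks is at least a constant times $M$, and their totals sum to $N$. By convexity, $\sum T^{-1/2}\ge q^{3/2}/\sqrt N$. Using (19) and (23), we conclude that
$$Z^+\ge I(N-tM)\,e^{c'M\delta}\ge I(N)\exp\bigl(c'M\delta-tM\delta^2\bigr).$$
For small $\delta$ this is the lower bound in (21). It also shows that $I(N)$ is finite.

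#### 3.3.4 The upper bound

By Lemma 3, $\Lambda$ has a measurable fundamental domain in the cube of radius 3. For $k\in\mathcal F$ and $\xi$ in this domain, put
$$y=k-p+\xi+5\cdot\mathbf 1.$$
Then $1\le y_e-k_e\le9$. As $\xi$ varies, different $k$ give disjoint subsets of $\mathcal K(N+5M)$, each of volume one.

Write $\bar k=\max(k,1)$. The following bounds follow from (2) and hold also for zero counts:
$$\psi(k_e)\le\frac{e^{5/\bar k_e}}{\sqrt{y_e}},\qquad\frac1{\psi(k_w)}\le\sqrt{y_w},\qquad\frac{k_e}{k_{w(e)}}\le\frac{y_e}{y_{w(e)}}\cdot\frac{y_{w(e)}}{\bar k_{w(e)}}.$$
Moreover, $y_w/\bar k_w\le1+9m/\bar k_w\le\exp\bigl(\sum_{w(e)=w}9/\bar k_e\bigr)$, and $1/\bar k_e\le11/(1+y_e)$. Therefore
$$Z\le\int_{\mathcal K(N+5M)}f(y)\exp\Bigl(154\sum_e\frac1{1+y_e}\Bigr)dy.\tag{26}$$

Condition on the block margins, and consider a block with least margin $L$. By Lemma 1,
$$\mathbf E\frac1{1+y_e}=\int_0^\infty\frac{\mathbf P(y_e\le s)}{(1+s)^2}\,ds=O(L^{-1/2}).$$
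A block has a bounded number of entries. Its factor in the exponential in (26) thus has expectation at most
$$1+\frac{C}{\sqrt L}\le1+C\delta+\frac C{\delta L}\le e^{C\delta}\Bigl(1+\frac tL\Bigr),$$
where this time $t=C/\delta$.

There are at most $M$ blocks, and they are conditionally independent. By (23) and (24),
$$Z\le e^{CM\delta}\int_{\mathcal P(N+5M)}G(\rho)\prod_i\Bigl(1+\frac t{\rho_i}\Bigr)d\rho\le e^{CM\delta}\,I\bigl(N+(5+t)M\bigr).$$
By (19), the last factor equals $I(N)(1+5\delta^2+C\delta)^{d/2}$. This proves the upper bound in (21).

Finally, (20) and (21) give
$$cM\delta\le\ln D_n-\frac d2\ln\frac N{2\pi}-\ln A_m^r\le CM\delta.$$
Replacing $N$ by $n=N+r$ changes the middle expression by at most $Mr/N\le M\delta^2$. For small $\delta$ this is absorbed by the constants. Since $M\delta=\sqrt{M^3/N}$ and $n/2\le N\le n$, Theorem 2 follows. ∎
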